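# Answering Adaptive Jaccard Queries in Polylogarithmic Time over Fully-Dynamic Data Streams with Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clementi, Gualà, Pepè Sciarria and Straziota [WSDM'25] maintain the $k$-MinHash signatures of a dynamic collection of sets by occasionally re-reading a set through a *recovery query*. Their similarity estimates are accurate for streams fixed in advance, but fail when the stream depends on earlier answers. We ask whether recovery queries can also repair this. The difficulty is that all sets share the same hash functions, so replacing those functions means re-reading the whole collection.

We show that they never need to be replaced. The *audited* $k$-MinHash answers Similarity Estimation and All-Candidate Pairs queries, with additive error $O(\varepsilon)$, against an unbounded adversary who sees every answer. It stores $\tilde O(\varepsilon^{-2})$ words per set. With high probability, its amortized time, recovery included, is $\tilde O(\varepsilon^{-3})$ per update and $\tilde O(\varepsilon^{-2})$ per estimate. Known robustification methods lose a polynomial factor on this problem. We also give a slower variant for adversaries who observe the recovery queries, and we prove that no always-correct structure has comparable memory and recovery cost.

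## 1 Introduction

Many data-mining tasks compare items that are represented as subsets of a large universe $U=[N]$. A standard measure is the Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$, and its standard sketch is the $k$-MinHash signature [2]. For a collection $A_1,\dots,A_m$, these signatures support two kinds of queries. *Similarity Estimation* (SE) approximates $J(A_i,A_j)$, and *All-Candidate Pairs* (ACP) lists the pairs whose similarity is at least a threshold. A data structure supporting both is called a *global solution*.

Clementi et al. [1] give a global solution for sets that undergo insertions and deletions, including non-legal ones that leave a set unchanged. In their *Data Stream with Recovery* model the sets are stored elsewhere, and the algorithm may pay to re-read one. Their $\ell$-buffered $k$-MinHash uses $O(k\log N)$ words per set and $O(k\log N)$ amortized update time.

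The accuracy of MinHash requires the sets to be independent of the hash functions. This fails when answers feed back into the data, as when links in a network are recommended from neighborhood similarities. In the worst case the estimates become useless. Fill a set $A$ with $n$ elements and query it against each singleton $\{x\}\subseteq A$. The estimate is positive exactly when $x$ attains one of the $k$ minima. After $O(n)$ operations one has a set $B$ with the same signature as $A$, although $J(A,B)\le k/n$.

Attacks of this kind are known for cardinality estimation [5]. There, $O(k^2)$ adaptive queries defeat every estimator that sees only a union-composable sketch of $k$ bits [6]. An algorithm with recovery is not limited to its sketches, which leads to our question:

> *Can a polylogarithmic amount of recovery per update make a global solution robust to adaptive streams?*

For the cardinality of one set, robustness is easy: recount whenever a small fraction of the set may have changed. For similarity it is not. The attack above touches two sets, but it compromises hash functions that all $m$ sets use.

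### 1.1 Our Contribution

We answer the question affirmatively. Against an adaptive adversary who sees all answers, the *audited* $k$-MinHash has the following guarantees with high probability (Theorem 4.8):

- It uses $\tilde O(\varepsilon^{-2})$ words per set, as MinHash does on non-adaptive inputs, up to logarithmic factors.
- Its amortized update time is $\tilde O(\varepsilon^{-3})$, including all recovery queries.
- It answers SE queries with error at most $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ amortized time.
- It answers ACP queries with the running-time exponent of MinHash banding, up to an $O(\varepsilon)$ shift of the thresholds.

Non-legal streams are allowed, and the number of queries enters only through logarithms. The structure keeps the same MinHash functions forever. They only decide when a recovery query can be skipped, and with high probability no answer depends on them.

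We then consider stronger adversaries. If the recovery queries and running times are also visible, we keep the memory and recovery bounds for SE queries, with update time $\tilde O(m\varepsilon^{-4})$ (Theorem 5.1). An always-correct structure would be robust against every adversary. We show that, for sets of size $n\gg m$, it needs $\Omega(n)$ bits per set or $\Omega(m)$ recovered elements per operation (Theorem 5.2).

**Paper's Organization.** Section 2 fixes the model and two standard tools. Section 3 compares our bounds with earlier ones. Section 4 defines and analyzes the data structure, Section 5 treats stronger adversaries, and Section 6 lists open problems.

## 2 Preliminaries

The $m\ge2$ sets are initially empty, and the stream has at most $T\ge 2$ operations. An *update* inserts an element into a set or deletes one from it, and may have no effect. A recovery query on $i$ streams the current $A_i$ once, in any order, and has *cost* $|A_i|+1$. We set $J(A,B)=0$ if either set is empty. On nonempty sets, $1-J$ is a metric.

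As in adversarially robust streaming [4], the adversary knows the algorithm and chooses each operation as an arbitrary randomized function of the previous answers. Until Section 5, it sees nothing else.

Fix $\varepsilon,\delta\in(0,1/2)$ with $1/\varepsilon$ an integer, and put
$$\beta=\frac{\delta}{10m^2T^2},\qquad \Lambda=\Big\lceil\log_2\frac{N}{\varepsilon\beta}\Big\rceil,\qquad \eta=\frac{\varepsilon}{64\Lambda}.$$
A word has $O(\Lambda)$ bits, and $\tilde O$ hides powers of $\Lambda$. Norms are Euclidean, and $\mathbf 1_A$ is the indicator vector of $A$.

Indyk [7] constructs hash functions, with description size and evaluation time $O(\log(1/\eta))$, under which each $x\in A$ is the unique minimizer on $A$ with probability at least $(1-\eta/2)/|A|$. (His theorem is applied to a universe larger than $U$ by a factor $O(1/\eta)$.) Two nonempty sets $X,Y$ thus have the same minimizer with probability $J(X,Y)\pm\eta/2$. The *signature* of a set lists its minimizers under $k=\lceil2\eta^{-2}\ln(2/\beta)\rceil$ independent such functions $\bar h$, with ties broken by the order of $U$. Hoeffding's inequality gives the following.

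**Fact 2.1.** For fixed nonempty $X,Y$, the fraction $V(X,Y)$ of positions where their signatures agree is within $\eta$ of $J(X,Y)$ with probability at least $1-\beta$.

The second-moment sketch of [8] is a random linear map with $O(k)$ counters, a seed of $O(\Lambda)$ words, and $O(\Lambda)$ update time. It estimates a squared norm within a factor $1\pm\eta/2$ with probability at least $1-\beta$. Writing $n=|A|+|B|$ and $\Delta=\|\mathbf 1_A-\mathbf 1_B\|^2$, we have $J(A,B)=(n-\Delta)/(n+\Delta)$. This gives our second tool.

**Fact 2.2.** One pass over each of two fixed nonempty sets $A,B$, using $O(k)$ words and $O(k+\Lambda(|A|+|B|))$ time, yields a value $F\in[0,1]$ that is within $\eta$ of $J(A,B)$ with probability at least $1-\beta$.

We call $F$ a *fresh estimate* when its seed is used for nothing else.

## 3 Comparison with Previous Global Solutions

The global solutions of Bury et al. [3] and Clementi et al. [1] are analyzed for non-adaptive streams. We know of none designed for adaptive streams, so Table 1 compares ours with what general methods give.

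Differential privacy protects $Q$ adaptive estimates with $\tilde O(\sqrt Q)$ copies of a sketch [9, 10]. Periodic rebuilding reduces $Q$, but each rebuild reads the entire collection.

Gribelyuk et al. [11] recently obtained a robust polylogarithmic-space estimator for the norm of a single vector under insertions and deletions. On legal streams it can track $\mathbf 1_{A_i}-\mathbf 1_{A_j}$, at the price of one instance per pair.

| Method | Adaptive | Words per set | Update | SE query |
|---|---|---|---|---|
| $\ell$-buffered $k$-MinHash [1] | no | $\tilde O(1)$ | $\tilde O(1)^*$ | $\tilde O(1)$ |
| Recovery at every query | yes | $\tilde O(1)$ | $O(1)$ | $\tilde O(n)$ |
| Private aggregation [9, 10] | yes | $\tilde O(\sqrt Q)$ | $\tilde O(\sqrt Q)^*$ | $\tilde O(1)$ |
| One instance of [11] per pair | yes | $\tilde O(m)$ | $\Omega(m)$ | $O(1)$ |
| Audited $k$-MinHash | yes | $\tilde O(1)$ | $\tilde O(1)^*$ | $\tilde O(1)^*$ |

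*Table 1. Bounds for constant $\varepsilon$ and sets of size about $n$. A star marks an amortized bound.*

Other robust structures solve different problems. Those of [12] track statistics of a single stream, such as its cardinality, and allow non-legal updates. Adaptive distance estimation [13] and robust near-neighbor search [14] use at least as much space as the data points themselves.

Our structure gives up two features of [1]: it does not reveal signatures, and its query time is amortized.

## 4 The Audited $k$-MinHash

**Main Technical Ideas.** Consider an *ideal* algorithm that keeps a prediction $P$ for the similarity of each pair. At every query it recovers both sets and computes a fresh estimate $F$. It returns $P$ unless $|F-P|$ exceeds a random threshold, in which case it returns $F$ and corrects its predictor. This algorithm is robust, but slow.

The real algorithm uses the signatures to recognize most queries on which the ideal one would make no correction, and skips the recovery there. Both algorithms give the same answers, so the adversary learns nothing about $\bar h$. A geometrically distributed threshold ensures that useless recoveries are no more frequent than corrections, wherever the adversary places the similarity.

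It remains to predict $m^2$ similarities with $\tilde O(m)$ words and few corrections. We group the successive versions of the sets into dyadic blocks. Each block has a random projection that stays unused until the block is complete. From then on, *every* set, however chosen, has a short vector that encodes its intersections with the members of the block. A perceptron learns this vector.

Several ingredients come from earlier work. Answering from a learner that is checked against hidden data is the scheme of private multiplicative weights [15] and of the estimator–corrector–learner framework of [11], which also uses a tree of blocks. There, each correction leaks information and the hidden data must grow with the number of corrections. We use recovery to remove this leak, which matters because corrections for all $m$ sets are triggered by the same $\bar h$. Skipping an expensive test without changing its outcome is the squeeze method for generating random variates [16]. Robustness through outputs that are independent of the hash functions appears in [14], and charging near misses to hits appears in [17]. The blocks combine the logarithmic method [18] with sketch switching [4].

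### 4.1 Definitions and Properties

**Snapshots.** Each set $A_i$ has a *live snapshot* $X$, which is its value at some earlier moment and is initially empty. We store only $|X|$ and some sketches of $X$. We count the updates addressed to $A_i$ since that moment. When the count exceeds $\eta|X|$, we take a new snapshot by a recovery query and discard the data of the old one.

**Lemma 4.1.** Between operations, a set is empty if and only if its live snapshot is. If $A_i,A_j$ have live snapshots $X,Y$, then $|J(A_i,A_j)-J(X,Y)|\le2\eta$. The snapshots taken during $\nu$ updates have total cost at most $3\nu/\eta$.

*Proof.* We have $|A_i\triangle X|\le\eta|X|$, which gives the first claim. For nonempty $X$ it also gives $1-J(A_i,X)\le\eta$, so the second claim follows from the triangle inequality. A snapshot taken after $c>\eta|X|$ updates costs at most $|X|+c+1\le3c/\eta$. ∎

**Projections.** Put $\gamma=\varepsilon/16$, $q=1+\lceil15/\gamma^2\rceil$, and $d=\lceil11(q\ln(2T)+\Lambda)\rceil=O(\varepsilon^{-2}\Lambda)$. A *projection* is a $d\times N$ matrix with independent rows, where each row consists of $2\Lambda$-wise independent uniform entries $\pm1/\sqrt d$. It is described by $O(d\Lambda)$ words, and an entry is computed in $O(\Lambda)$ time.

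The next lemma is a one-sided variant of the terminal embedding theorem [19, 20], whose minimax argument we follow. We prove it under bounded independence, using Maurey's sampling argument as in Oliveira's transfer principle [21].

**Lemma 4.2.** Fix unit vectors $x_1,\dots,x_M\in\mathbb R^N$ with $M\le T$. With probability at least $1-2T\beta$, a projection $G$ satisfies:

1. $\|Gx_s\|\le2$ for all $s$.
2. For every $y\in\mathbb R^N$ there is $w^*\in\mathbb R^d$ with $\|w^*\|\le2\|y\|$ and $|\langle w^*,Gx_s\rangle-\langle y,x_s\rangle|\le\gamma\|y\|$ for all $s$.

*Proof.* The even moments of a Rademacher sum are at most those of a Gaussian with the same variance. Hence
$$\mathbb E\|Gx_s\|^{2\Lambda}\le\mathbb E(\chi_d^2/d)^\Lambda=\prod_{j<\Lambda}(1+2j/d)\le2^\Lambda .$$
By Markov's inequality, item 1 fails with probability at most $M2^{-\Lambda}\le T\beta$.

For a fixed $z\ne0$, the ratio $\|Gz\|^2/\|z\|^2$ is the average of $d$ independent variables $Z\ge0$ with $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. Since $\mathbb Ee^{-Z/4}\le1-\frac14+\frac3{32}\le e^{-5/32}$, the ratio is below $1/4$ with probability at most $e^{-3d/32}$.

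Let $\Phi(z)=4\|Gz\|^2-\|z\|^2$. Except with probability $(2T)^qe^{-3d/32}\le\beta$, the form $\Phi$ is nonnegative on every average of $q$ points of $\{\pm x_s\}$, repetitions allowed. Assume this and item 1.

Let $C$ be the convex hull of $\{\pm x_s\}$. Write $z\in C$ as $\mathbb Ev$ for a random $v\in\{\pm x_s\}$, and let $\bar v$ be the average of $q$ independent copies of $v$. Since $\Phi$ is a quadratic form and $\Phi(v)\le15$,
$$0\le\mathbb E\Phi(\bar v)=\frac{q-1}{q}\Phi(z)+\frac1q\mathbb E\Phi(v)\le\frac{q-1}{q}\Phi(z)+\frac{15}{q}.$$
Thus $\Phi(z)\ge-\gamma^2$, and so $\|z\|\le2\|Gz\|+\gamma$ on $C$. For a unit vector $y$, the minimax theorem gives
$$\min_{\|w\|\le2}\ \max_{z\in C}\big(\langle y,z\rangle-\langle w,Gz\rangle\big)=\max_{z\in C}\big(\langle y,z\rangle-2\|Gz\|\big)\le\gamma .$$
Taking $z=\pm x_s$ and rescaling $y$ proves item 2. ∎

Number the nonempty snapshots of all sets $X_0,X_1,\dots$ in order of creation. There are at most $T$ of them. Let $H=\lceil\log_2T\rceil$. For $0\le a<H$ and *even* $c<2^{H-a}$, the *block* $(a,c)$ consists of the snapshots $X_s$ with $\lfloor s/2^a\rfloor=c$. There are fewer than $2T$ blocks.

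Each block has an independent projection $G_{a,c}$, drawn when its first snapshot is taken and discarded after its last. A complete block is *good* if the conclusions of Lemma 4.2 hold for the normalized indicator vectors of its snapshots.

**Definition 4.3 (audited $k$-MinHash).** For each live snapshot $X_s$, the structure stores $s$, $|X_s|$, and the signature of $X_s$ under $\bar h$. For each $a<H$, with $c=\lfloor s/2^a\rfloor$, it also stores one vector of $\mathbb R^d$:

- if $c$ is even, the *image* $u_{s,a}=G_{a,c}\mathbf 1_{X_s}$;
- if $c$ is odd, a *predictor* $w_{s,a}$ for the block $(a,c-1)$, initially zero.

All of this is computed in the single pass that takes the snapshot.

**Predictions and corrections.** Let $X=X_s$ and $Y=X_t$ be live, with $s<t$, and let $a$ be the highest bit in which $s$ and $t$ differ. Then $X$ holds an image $u=u_{s,a}$, the block of that image is complete, and $Y$ holds a predictor $w=w_{t,a}$ for that block. We call $n=|X|+|Y|$ the *weight* of the pair, and of any step performed on it.

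Let $\psi(z)=z/(1-z)$ on $[0,1/2]$, extended by $0$ to the left and $1$ to the right. This function is nondecreasing and 4-Lipschitz, and $J(X,Y)=\psi(|X\cap Y|/n)$. The *prediction* for the pair is
$$P=\psi\big(\langle w,u\rangle/n\big).$$
A *correction* with sign $\sigma=\pm1$ replaces $w$ by $w+\sigma\frac{\varepsilon}{128}u$. It is *sound* if $\sigma\,(J(X,Y)-P)\ge\varepsilon/4$ just before it is made.

**The TEST operation.** Both queries use the following procedure. It takes two distinct indices of nonempty sets and a threshold $\lambda$, and returns a value and a Boolean flag.

> **TEST**$(i,j,\lambda)$
>
> 1. Compute $P$ and $V=V(X,Y)$ for the live snapshots. Define $f(z)=\min\{|z-P|,\ z-\lambda+3\varepsilon\}$.
> 2. Draw an integer $g\ge0$ with $\Pr[g=r]=2^{-r-1}$, and set $\theta=\varepsilon/2-8\eta g$.
> 3. If $f(V)>\theta-4\eta$, perform an *audit*:
>    - Recover $A_i$ and $A_j$, and compute a fresh estimate $F$.
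>    - If $f(F)>\theta$, make a correction with the sign of $F-P$, and return the value $F$ with the flag "$F\ge\lambda-\varepsilon$".
> 4. Return the value $P$ with the flag "$P\ge\lambda-\varepsilon$ and $V\ge\lambda-2\varepsilon$".

The function $f$ is 1-Lipschitz. Its second term makes TEST do nothing on pairs far below the threshold, so an ACP query can skip them without affecting any later answer.

**The SE operation.** Return $0$ if either set is empty. Otherwise return the value of TEST$(i,j,0)$.

**The ACP operation.** The query specifies $\lambda\le1$ and a constant $\mu>0$ such that $\lambda_2=\mu+\varepsilon$ is less than $\lambda_1=\lambda-3\varepsilon$. The parameter $\mu$ only affects the running time.

We find the *candidates*, namely the pairs with $V\ge\lambda_1$, by sampling bands from the signatures [22, 23]. Let $r=\lceil\ln m/\ln(1/\lambda_2)\rceil$, and repeat the following $b=\lceil\lambda_1^{-r}\ln(m^2/\beta)\rceil$ times. Draw $r$ independent positions of the signature, sort the nonempty sets by their entries at those positions, and compute $V$ for each pair that agrees on all of them. A pair agrees with probability $V^r$, so all candidates are found with probability at least $1-\beta$.

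We then run TEST$(i,j,\lambda)$ once on each candidate found, in lexicographic order, and report the pairs whose flag is true.

### 4.2 Performance Analysis over Adaptive Data Streams

We first bound the corrections by the usual perceptron argument. Each correction makes progress proportional to its weight, so sets of very different sizes need no special treatment.

**Lemma 4.4.** Consider the predictor of a snapshot $Y$ for a good block. If all its corrections are sound, their total weight is at most $2^{14}|Y|/\varepsilon^2$.

*Proof.* Lemma 4.2 with $y=\mathbf 1_Y$ gives $w^*$ with $\|w^*\|^2\le4|Y|$. For each $X$ in the block, with image $u$ and weight $n=|X|+|Y|$, we have $\|u\|^2\le4n$ and
$$\big|\langle w^*,u\rangle-|X\cap Y|\big|\le\gamma\sqrt{|X||Y|}\le\varepsilon n/32 .$$
By the properties of $\psi$, a sound correction has $\sigma(|X\cap Y|-\langle w,u\rangle)\ge\varepsilon n/16$. Hence $\sigma\langle w^*-w,u\rangle\ge\varepsilon n/32$, and the correction decreases $\|w^*-w\|^2$ by at least
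$$2\cdot\frac{\varepsilon}{128}\cdot\frac{\varepsilon n}{32}-\Big(\frac{\varepsilon}{128}\Big)^2 4n=\frac{\varepsilon^2n}{2^{12}}.$$
The quantity $\|w^*-w\|^2$ is nonnegative and initially at most $4|Y|$. ∎

We now define the *ideal algorithm*. It differs from the real one in three ways:

- every TEST performs an audit;
- line 4 uses $F$ in place of $V$;
- ACP runs TEST on all pairs of nonempty sets, in lexicographic order.

We run both algorithms against the same adversary, on the same probability space. The two runs share the adversary's coins and the projections. For each position in the stream and each pair $i,j$, they also share an independent value $g$ and an independent seed for $F$. **The ideal run uses neither $\bar h$ nor the coins that sample the bands.**

**Lemma 4.5.** With probability at least $1-8m^2T^2\beta$, all of the following hold in the ideal run.

- **(E1)** Every complete block is good.
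- **(E2)** In every TEST, $g\le\Lambda$ and $|F-J(A_i,A_j)|\le\eta$.
- **(E3)** Any two nonempty snapshots satisfy $|V(X,Y)-J(X,Y)|\le\eta$.
- **(E4)** At every ACP query, band sampling applied to the live snapshots would find all candidates.

*Proof.* No TEST reads an image before its block is complete. The snapshots of a block are therefore independent of its projection, and Lemma 4.2 shows that (E1) fails with probability at most $4T^2\beta$.

There are at most $m^2T$ tests, each with coins independent of the past. So (E2) fails with probability at most $2m^2T\beta$.

The whole ideal run is independent of $\bar h$ and of the band coins. Hence (E3) and (E4) fail with probability at most $T^2\beta$ and $T\beta$, respectively. ∎

**Lemma 4.6.** Under (E1)–(E4), the two runs have the same operations, answers and corrections, and every correction is sound. Every SE answer has error at most $\varepsilon$. Every ACP answer contains all pairs with $J\ge\lambda$ and no pair with $J<\lambda-2\varepsilon$.

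*Proof.* By Lemma 4.1, (E2) and (E3), every test of the ideal run satisfies
$$|F-J(X,Y)|\le3\eta,\qquad |F-V|\le4\eta,\qquad 3\varepsilon/8\le\theta\le\varepsilon/2 .$$
A correction requires $|F-P|>3\varepsilon/8$, so it is sound because $3\eta\le\varepsilon/8$. If there is no correction, then $f(F)\le\varepsilon/2$, and therefore
$$P\ge\lambda-\varepsilon\quad\Longrightarrow\quad F\ge\lambda-\tfrac32\varepsilon\ \text{ or }\ F\le\lambda-\tfrac52\varepsilon. \tag{1}$$

*The runs agree.* We use induction over the steps of the ideal run. Updates act identically in both runs. For a test there are three cases.

- The real ACP skips the pair. By (E4), $V<\lambda-3\varepsilon$. Then $f(F)<4\eta<\theta$ and $F<\lambda-2\varepsilon$, so the ideal test makes no correction and does not report the pair.
- Both runs perform the test, and the ideal one corrects. Then $f(V)\ge f(F)-4\eta>\theta-4\eta$. The real test audits, obtains the same $F$, and acts identically.
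- Both runs perform the test, and the ideal one does not correct. Then neither does the real one, and both return $P$. If $P<\lambda-\varepsilon$, both flags are false. Otherwise, (1) and $4\eta<\varepsilon/2$ place $F$ and $V$ on the same side of $\lambda-2\varepsilon$, so the flags agree.

*The ideal answers are correct.* Suppose that $J(A_i,A_j)\ge\lambda$, which always holds for an SE query. The second term of $f(F)$ then exceeds $\theta$, so either $F$ is returned or $|F-P|\le\varepsilon/2$. In both cases the value is within $\varepsilon/2+\eta\le\varepsilon$ of $J(A_i,A_j)$, and the flag is true.

Conversely, a true flag implies $F\ge\lambda-\frac32\varepsilon$, directly after a correction and by (1) otherwise. Hence $J(A_i,A_j)\ge\lambda-2\varepsilon$. ∎

It remains to show that the adversary cannot force many audits that end without a correction.

**Lemma 4.7.** Outside an event of probability at most $T\beta$, conditions (E1)–(E4) imply the following. In every prefix of the real run with $\nu$ updates, the audits have total weight $O(\varepsilon^{-3}\Lambda^2\nu)$.

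*Proof.* For a test of the ideal run, put $e=f(J(X,Y))$. This number is determined before $g$ is drawn. Call the test *sure* if $e>\theta+3\eta$, and *borderline* if $\theta-5\eta<e\le\theta+3\eta$. Under (E1)–(E4), every sure test makes a correction, and every test audited in the real run is sure or borderline.

As $g$ ranges over $0,1,2,\dots$, the intervals $(\theta-5\eta,\theta+3\eta]$ partition $(-\infty,\varepsilon/2+3\eta]$. If $e$ lies above this range, the test is sure. Otherwise $e$ lies in the interval of exactly one value $r$. The test is then borderline when $g=r$ and sure when $g>r$, and both events have probability $2^{-r-1}$.

Fix $1\le\nu\le T$, and consider the tests that precede update number $\nu+1$ (all tests, if there is no such update). Each has weight $n\le\nu$. Let $B$ and $S$ be the running total weights of the borderline and of the sure tests. Since $\exp(x)+\exp(-2x)\le2$ for $0\le x\le1/4$, the process
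$$\exp\big((B-2S)/(4\nu)\big)$$
is a supermartingale starting at $1$. By Markov's inequality, the final totals satisfy $B\le2S+4\nu\ln(1/\beta)$ except with probability $\beta$. We take a union bound over $\nu$.

Each snapshot has at most $H$ predictors. Lemmas 4.1, 4.4 and 4.6 therefore give
$$S\le H\cdot2^{14}\varepsilon^{-2}\cdot3\nu/\eta=O(\varepsilon^{-3}\Lambda^2\nu).$$
The audits have total weight at most $B+S$. ∎

These lemmas yield the main result.

**Theorem 4.8.** The audited $k$-MinHash stores $O(\varepsilon^{-2}\Lambda^3)$ words per set and $\tilde O(\varepsilon^{-2})$ shared words. Against any adaptive adversary issuing at most $T$ operations, legal or not, the following hold with probability at least $1-\delta$.

- **Response quality.** Every SE answer has error at most $\varepsilon$. Every ACP answer contains all pairs with $J\ge\lambda$ and none with $J<\lambda-2\varepsilon$.
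- **Recovery and update time.** In every prefix with $\nu$ updates, whatever the number of queries, the total recovery cost is $O(\varepsilon^{-3}\Lambda^2\nu)$. The total time spent on updates and on processing recovered elements is $\tilde O(\varepsilon^{-3}\nu)$.
- **Remaining query time.** An SE query takes $\tilde O(\varepsilon^{-2})$ further time. An ACP query takes $\tilde O(\varepsilon^{-2}m^\rho(m+K))$ further time, in expectation over its own band coins, and $O(m+K)$ temporary words. Here $K$ is the number of pairs with $J>\mu$, and $\rho=\ln(\lambda-3\varepsilon)/\ln(\mu+\varepsilon)<1$.

*Proof.* A set stores $O(k+Hd)$ numbers. Up to fixed scale factors, the entries of images and predictors are integers of magnitude at most $m^2TN$, so each fits in a word. The shared data are $\bar h$, at most $H$ projections, and the workspace of one fresh estimate.

The events of Lemmas 4.5 and 4.7 hold together with probability at least $1-9m^2T^2\beta\ge1-\delta$. Response quality is then Lemma 4.6.

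An audit of weight $n$ costs at most $(1+\eta)n+2\le3n$, so Lemmas 4.1 and 4.7 give the recovery bound. Snapshots read at most $3\nu/\eta$ elements, at $\tilde O(\varepsilon^{-2})$ time each. Audits spend $O(\Lambda)$ time per element. The rest of a TEST takes $O(k+d)$ time.

In an ACP query, a pair with $J\le\mu$ has $V\le\mu+3\eta\le\lambda_2$. It is not a candidate, and it agrees on a band with probability at most $1/m$. There are thus at most $K$ candidates, and each band examines at most $m+K$ pairs in expectation. Finally, $r=O(\varepsilon^{-1}\log m)$ and $b=\tilde O(m^\rho)$. ∎

## 5 Stronger Adversaries

### 5.1 Visible Recovery Queries

The audits depend on $\bar h$, so Theorem 4.8 does not cover an adversary who watches the storage server or measures running times. At the price of slower updates, we can train each predictor completely when it is created and dispense with $\bar h$.

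**Theorem 5.1.** Suppose that the adversary also sees all recovery queries and running times. With probability at least $1-\delta$, all SE queries can be answered with error at most $\varepsilon$, within the memory and recovery bounds of Theorem 4.8. The worst-case query time is $\tilde O(\varepsilon^{-2})$, and the amortized update time is $\tilde O(m\varepsilon^{-4})$.

*Proof.* Keep the snapshots, images and predictors. In place of a signature, each nonempty set holds a *private sketch* as in Fact 2.2, with its own seed. This is a sketch of some value $X'$ that the set has had since its live snapshot $X$ was taken, stored together with $|X'|$. Every snapshot receives a new private sketch. Operations on private sketches are padded so that their running time does not depend on the seed.

While a new nonempty snapshot $Y$ is streamed, use a copy of every other private sketch to compute an estimate $F$ of $J(X',Y)$. Then, as long as some set has $|F-P|>\varepsilon/2$, take the first such set, *mark* it, and make a correction with the sign of $F-P$. Finally, recover each marked set and give it a private sketch with a new seed. An SE query simply returns $P$.

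At most $mT$ private sketches are created. Fix one by its order of creation, and consider the modified run in which its condition $|F-P|>\varepsilon/2$ is always treated as false. The sets in that run are independent of its seed. So its at most $T$ estimates are all within $\eta$, except with probability $T\beta$. The true run coincides with the modified one until this sketch is marked, and the sketch produces no further estimate afterwards. Hence all estimates of the true run are accurate, except with probability $mT^2\beta$. As in Lemma 4.5, (E1) fails with probability at most $4T^2\beta$.

On these events $|F-J(X,Y)|\le2\eta$, so every correction is sound. By Lemma 4.4, the loop for $Y$ makes $O(H\varepsilon^{-2})$ corrections, of total weight $O(H\varepsilon^{-2}|Y|)$. Up to a constant, this weight bounds the cost of recovering the marked sets. Each search for a set to mark takes $O(md)$ time, and the estimates take $O(m(k+\Lambda|Y|))$ time. Lemma 4.1 now gives the recovery and time bounds.

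When the loop ends, the predictions between $Y$ and all older live snapshots have error at most $\varepsilon/2+2\eta$, and they never change again. Every answer therefore has error at most $\varepsilon/2+4\eta\le\varepsilon$. ∎

### 5.2 Always-Correct Structures

Without recovery, error-free similarity sketches are known to need space linear in the dimension (see, e.g., [24]). We show that a small amount of recovery does not help.

**Theorem 5.2.** There is a constant $c>0$ such that the following holds whenever $m\le cn$ and $N\ge2n$. Suppose that a possibly randomized structure for $m+1$ sets keeps at most $cmn$ bits between operations, and answers every SE query within $1/10$ with probability 1. Then some fixed legal stream of at most $4mn$ operations, on sets of size at most $n$, has expected recovery cost at least $m^2n/4$.

*Proof.* Identify $x\in\{0,1\}^n$ with the set $\{2r-x_r:r\in[n]\}$. Strings at Hamming distance at most $n/5$ have $J\ge2/3$, and strings at distance at least $2n/5$ have $J\le3/7$. No answer is valid for both cases.

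Insert independent uniform strings $\mathbf a=(a_1,\dots,a_m)$ into the first $m$ sets. Then run $m$ rounds. Each round inserts a new uniform string $y$ into the last set, queries it against all other sets, and deletes it. By averaging, it suffices to fix the algorithm's coins and show that each round has expected cost at least $mn/4$. Recovery queries return elements in sorted order.

Fix a round and the strings of the earlier rounds. For $Z\subseteq[m]$, call two tuples *$Z$-equivalent* if they agree outside $Z$ and lead to the same memory at the start of the round. There are at most $2^{cmn+n(m-|Z|)}$ classes. By a union bound over $Z$, with probability at least $7/8$ the class of $\mathbf a$ has size at least $2^{n|Z|-cmn-m-3}$ for every $Z$.

In that case, for each $Z$ with $|Z|\ge m/2$, the projection $D_Z$ of this class onto some coordinate $j_Z\in Z$ has size at least $2^{n-2cn-8}$. The two tails of McDiarmid's inequality, applied to the distance from $D_Z$, give
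$$\Pr[y\in D_Z]\cdot\Pr[\operatorname{dist}(y,D_Z)>n/5]\le e^{-n/25}.$$
So $y$ is within $n/5$ of every $D_Z$, except with probability $2^{3cn+8}e^{-n/25}$. It is also at distance at least $2n/5$ from every $a_j$, except with probability $me^{-n/50}$. Since $n\ge1/c$, for small $c$ all these events hold together with probability at least $1/2$.

Assume that they do, and let $Z\subseteq[m]$ index the sets not recovered in this round. If $|Z|\ge m/2$, choose a tuple $\mathbf a'$ that is $Z$-equivalent to $\mathbf a$ and has $\operatorname{dist}(y,a'_{j_Z})\le n/5$. The round proceeds identically on $\mathbf a$ and $\mathbf a'$, so its answer for set $j_Z$ is wrong on one of them. Hence more than $m/2$ sets are recovered, and the round costs at least $mn/2$. ∎

## 6 Future Work

The main open question is whether polylogarithmic update time is possible when the recovery queries are visible, or whether some polynomial dependence on $m$, as in Theorem 5.1, is necessary.

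A second question is whether the update time in Theorem 4.8 can be reduced to $\tilde O(\varepsilon^{-2})$, matching the non-adaptive bound of [1]. Our predictors restart from zero at each snapshot, although consecutive snapshots are almost equal. Finally, we have not optimized constants or run experiments, so the cost of audits on real workloads remains to be measured.
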